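# Uniqueness of the Uniform Prior for Minimax Estimation of Ordered Normal Means When the Variances May Differ by a Factor of Five

Claude

*Autonomous unpublished manuscript*

## Summary

Consider $k$ independent normal observations with ordered means and known variances, under scale invariant squared error loss. Kumar and Sharma [13] proved that the uniform prior on the ordered parameter space gives a minimax estimator, the Pitman estimator, whatever the variances are. We show that no other prior on this space does so. For every $k\ge2$, a prior whose posterior mean is minimax for all sufficiently small variances with ratios at most 5 must be uniform. No smoothness of the prior is assumed. Without the order restriction, the number 5 would have to be replaced by at least $k-1$. Conversely, for $k\ge3$ we construct one prior which improves on the Pitman estimator for all variances below a given bound with ratios at most $\rho$, provided that $\rho<\rho_k$. Here $\rho_3=1.32\ldots$, and $\rho_k$ increases to $(1+\sqrt5)/2$.

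*Key Words* : Pitman estimator, Generalized Bayes, Minimax, Stein effect, Superharmonic function.

## Introduction

The Pitman estimator $\delta_p$ of ordered means $\theta_1\le\dots\le\theta_k$ is the posterior mean under the uniform prior on the ordered parameter space. For normal populations its minimaxity was proved by Blumenthal and Cohen [2] when $k=2$, and by Kumar and Sharma [12] for any $k$ and equal variances. Kumar and Sharma [13] allowed arbitrary known variances under a scale invariant loss, and asked for an improvement on $\delta_p$. Hartigan [7] extended their risk inequality to uniform priors on convex sets. Tsukuma and Kubokawa [19] showed that, for a polyhedral cone, the Pitman estimator is admissible in one or two dimensions and can be improved by shrinkage in three or more. Maruyama and Iwasaki [14] found non-uniform priors giving minimax estimators of a positive mean.

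The constructions in [14] and [19] are made for given variances. The same is true of the rescaled priors of Kobayashi and Komaki [10] for unrestricted prediction. The theorem of [13] is different in that one prior serves for all variances. It is therefore natural to ask whether a better prior can be chosen before the variances are specified. For unrestricted means this is possible whenever the variance ratios are bounded by a number less than $k-1$, by the method of Stein [18].

In this paper we show that, for ordered means and $k\ge3$, the critical ratio lies between $1.32$ and $5$ however large $k$ is. Once ratios up to 5 are allowed at all small scales, minimaxity alone characterizes the uniform prior. We do not determine the exact critical ratio.

The proof is guided by Brown's [3] connection between admissibility and recurrence. It starts from a risk identity of George, Liang and Xu [6] and uses test functions as in the theory of viscosity solutions [5]. For smooth priors in unrestricted problems, the role of the square root of the prior in large samples is known; see Komaki [11]. Peres, Popov and Sousi [15] showed that switching between covariance matrices can produce recurrence in any dimension, using variance ratios which depend on the dimension. Our bound is free of $k$ because the variances also determine a boundary condition on the ordered cone.

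## 2. *Results*

Let $X\sim N_k(\theta,\Sigma)$, where $\Sigma=\operatorname{diag}(\sigma_1^2,\dots,\sigma_k^2)$ is known and $\theta\in\Omega=\{\theta:\theta_1\le\dots\le\theta_k\}$. The risk of an estimator $\delta$ is

$$R(\theta,\delta)=E\sum_{i=1}^k\frac{(\delta_i(X)-\theta_i)^2}{\sigma_i^2}. \tag{2.1}$$

The minimax value is $k$ [13]. A *prior* is a non-zero Borel measure $\pi$ on $\Omega$, possibly infinite. Write $p_\Sigma$ for the $N_k(0,\Sigma)$ density. The posterior mean is

$$\delta_\pi(x)=x+\Sigma\nabla\log m(x),\qquad m(x)=\int_\Omega p_\Sigma(x-\xi)\,\pi(d\xi). \tag{2.2}$$

Whenever we speak of $\delta_\pi$, it is understood that $m$ is finite everywhere. Define

$$\mathcal S(\rho,\tau)=\{\Sigma:\ \max_i\sigma_i^2\le\rho\min_i\sigma_i^2,\ \ \max_i\sigma_i^2\le\tau\}. \tag{2.3}$$

Put $\mu_j=\theta_{j+1}-\theta_j$, and say that $\theta$ has a *tie* at $j$ if $\mu_j=0$. For a positive vector $a$, let $A=\operatorname{diag}(a)$, $Z\sim N_k(0,A)$, $L_a=\sum a_i\partial_i^2$ and $|g|_a^2=\sum a_ig_i^2$. Closed balls are written $B(\theta,r)$, and $\Phi$ is the standard normal distribution function. The letters $c,C$ denote positive constants which may change from line to line.

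**Theorem 2.1 :** *Let $k\ge2$ and $\tau>0$. If $\pi$ is a prior on $\Omega$ such that $\delta_\pi$ is minimax for every $\Sigma\in\mathcal S(5,\tau)$, then $\pi$ is a constant multiple of Lebesgue measure on $\Omega$.*

The following picture motivates the proof but is not used in it. Think of $k$ ordered Brownian particles with asymmetric collisions, as in [8]. In a collision, particles $j$ and $j+1$ recoil in the ratio $\sigma_j^2:\sigma_{j+1}^2$. If the particle farther from the origin is always given the smaller variance, the effective masses decrease geometrically inwards. The effective dimension then stays bounded as $k$ grows.

*Proof.* By a change of scale we take $\tau=5$. Then $R(\theta,\delta_\pi)\le k$ on $\Omega$ whenever $\Sigma=tA$ with $a\in[1,5]^k$ and $0<t\le1$.

*Step 1 : A monotone quantity.* Let $m_t$ be the function $m$ for $\Sigma=tA$, and put

$$F_a(\theta,t)=E\log m_t(\theta+\sqrt t\,Z),\qquad 0<t<1 .$$

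Let $t$ range over a compact subset of $(0,1)$. Since $m_1(0)<\infty$, we have $|\log m_t(x)|\le C(1+|x|^2)$, and the posterior expectation of $e^{c|\xi|^2}$ is at most $Ce^{C|x|^2}$. By Jensen's inequality the posterior moments, and hence the derivatives of $\log m_t$, grow at most polynomially in $x$. Thus $F_a$ is continuous and may be differentiated under the expectation. The heat equation and Stein's identity give, as in [6],

$$2t\,\partial_tF_a(\theta,t)=t\,E\{2L_a\log m_t(X)+|\nabla\log m_t(X)|_a^2\}=R(\theta,\delta_\pi)-k\le0 . \tag{2.4}$$

So $F_a(\theta,t)$ increases, as $t\downarrow0$, to a lower semicontinuous function $f_a:\Omega\to(-\infty,\infty]$.

*Step 2 : The prior has a density.* Let $q$ be the density of the absolutely continuous part of $\pi$. Jensen's inequality gives $F_a(\theta,t)\le\log m_{2t}(\theta)$. The differentiation theorem for measures gives $m_{2t}\to q$ almost everywhere. Hence $f_a\le\log q$ a.e. on $\Omega$. In particular, $q$ is essentially bounded away from zero on compact subsets of $\Omega$.

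From the definition of $m_t$,

$$m_t(\theta+\sqrt t\,z)\ge c\,t^{-k/2}\,\pi\big(B(\theta,\sqrt t)\big)\,e^{-(1+|z|)^2/2}. \tag{2.5}$$

Therefore, for each fixed $\theta\in\Omega$ and uniformly in $t<1$,

$$\log m_t(\theta+\sqrt t\,z)\ge-C(1+|z|^2). \tag{2.6}$$

At an interior Lebesgue point of $q$ we have $\liminf_{t\to0}m_t(\theta+\sqrt t\,z)\ge q(\theta)$ for every $z$. By (2.6) and Fatou's lemma, $f_a=\log q$ a.e. on $\Omega$. Now (2.5) gives

$$\pi(B(\theta,r))\le Cr^kq(\theta)\qquad\text{for a.e. }\theta\in\Omega\text{ and all }r<1 .$$

Extend $q$ to a permutation symmetric function on $\mathbb R^k$. Let $\tilde\pi$ be the sum of the images of $\pi$ under all permutations. Sorting the coordinates does not increase distances, so $\tilde\pi(B(\theta,r))\le k!\,\pi(B(\theta,r))$ for $\theta\in\Omega$. It follows that

$$\tilde\pi(Q)\le C|Q|\operatorname*{ess\,inf}_Q q\le C\int_Qq$$

for every cube $Q$ of diameter less than 1. Thus $\pi$ has no singular part.

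We use the reverse Hölder inequality [4] in the following form. Suppose that, on every subcube of $Q$, the average of a non-negative function is at most $C$ times its essential infimum. Then its $L^{1+\alpha}$ average on $Q$ is at most $C'$ times its average, where $\alpha>0$ and $C'$ depend only on $C$ and $k$. For the cubes above this gives

$$\Big(\frac1{|Q|}\int_Qq^{1+\alpha}\Big)^{1/(1+\alpha)}\le C\operatorname*{ess\,inf}_Qq . \tag{2.7}$$

Define

$$w(\theta)=\lim_{r\downarrow0}\ \operatorname*{ess\,inf}_{B(\theta,r)}\sqrt q,\qquad\theta\in\mathbb R^k .$$

This function is symmetric and lower semicontinuous, takes values in $(0,\infty]$, and satisfies $w^2\le q$ a.e. Since $f_a$ is lower semicontinuous and equals $\log q$ a.e.,

$$f_a\le2\log w\ \text{ everywhere on }\Omega,\qquad w^2=q\ \text{ a.e.} \tag{2.8}$$

It remains to prove that $w$ is constant. Say that $\psi$ *touches* $w$ at $\theta\in\Omega$ if $\psi$ is smooth near $\theta$ and $w-\psi$ has a finite local minimum at $\theta$ relative to $\Omega$. In Steps 3 and 4 we add a constant to $\psi$ so that $\psi(\theta)=w(\theta)$, and write $\phi=2\log\psi$ and $g=\nabla\phi(\theta)$. Then $q\ge e^\phi$ a.e. on $\Omega$ near $\theta$.

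*Step 3 : Points without ties.* We claim that if $\psi$ touches $w$ at an interior point $\theta$, then

$$L_a\psi(\theta)\le0\qquad\text{for all }a\in[1,5]^k. \tag{2.9}$$

Put $M=\nabla^2\phi(\theta)+gg'$. For $|z|\le t^{-1/10}$, Taylor's formula gives

$$m_t(\theta+\sqrt t\,z)\ge e^{\phi(\theta)}\Big\{1+\sqrt t\,g'z+\tfrac t2\big(z'Mz+\operatorname{tr}AM\big)-Ct^{3/2}(1+|z|^3)\Big\}.$$

Take logarithms and expectations, using (2.6) for the remaining $z$. We obtain

$$F_a(\theta,t)\ge\phi(\theta)+\tfrac t2\{2L_a\phi(\theta)+|g|_a^2\}+o(t).$$

By (2.8) the left side is at most $\phi(\theta)$. Since $2L_a\phi+|\nabla\phi|_a^2=4L_a\psi/\psi$, this proves (2.9).

Take $a=(1,\dots,1)$ and compare $w$ on a ball with a harmonic function plus $\varepsilon|\theta|^2$. Letting $\varepsilon\downarrow0$ shows that $w$ is superharmonic in the interior of $\Omega$.

*Step 4 : Points with one tie.* Let the only tie of $\theta$ be at $j$. We claim that if $\psi$ touches $w$ at $\theta$, then

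$$a_{j+1}\partial_{j+1}\psi(\theta)-a_j\partial_j\psi(\theta)\le0\qquad\text{for all }a\in[1,5]^k. \tag{2.10}$$

Put $H=\{y:y_j\le y_{j+1}\}$ and

$$P(z)=\int_Hp_A(y-z)\,dy=\Phi\Big(\frac{z_{j+1}-z_j}{\sqrt{a_j+a_{j+1}}}\Big).$$

The variable $P(Z)$ is uniform on $(0,1)$, so $E\log P(Z)=-1$. We first sharpen (2.8) to

$$f_a(\theta)\le2\log w(\theta)-1. \tag{2.11}$$

By symmetry and (2.8), there are interior points $\xi^n\to\theta$ with $w(\xi^n)\to w(\theta)$. Write $\xi^n=\theta^n+r_n\nu$, where $\theta^n\in\partial H$ and $\nu$ is the inner unit normal of $H$. The functions

$$y\mapsto w(\theta^n+r_ny)-\inf_{B(\theta^n,\sqrt{r_n})}w$$

are non-negative and superharmonic on half-balls which exhaust the interior of $H$. The infimum tends to $w(\theta)$, so these functions tend to zero at $y=\nu$. The mean value inequality, applied along chains of overlapping balls, shows that they tend to zero in $L^1$ on compact subsets of the interior of $H$. Hence

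$$q_n(y):=(q1_\Omega)(\theta^n+r_ny)\longrightarrow w(\theta)^21_H(y)$$

in measure on bounded sets.

By (2.7), $\int_{|y|\le K}q_n^{1+\alpha}\le CK^k$ for $1\le K\le c/r_n$. Also $\int_{|y|>c/r_n}q_np_{2A}\to0$, because $m_1(0)<\infty$. So the convergence holds in $L^1(p_{2A}\,dy)$, and consequently

$$E\big|m_{r_n^2}(\theta^n+r_nZ)-w(\theta)^2P(Z)\big|\to0 .$$

For $\eta>0$ we have $\log x\le\log(x'+\eta)+|x-x'|/\eta$. Together with (2.4) this gives, for fixed $t$,

$$F_a(\theta,t)=\lim_nF_a(\theta^n,t)\le\limsup_nF_a(\theta^n,r_n^2)\le E\log\{w(\theta)^2P(Z)+\eta\}.$$

Letting $\eta\downarrow0$ and $t\downarrow0$ proves (2.11).

On the other hand, for $|z|\le t^{-1/10}$, Taylor's formula gives

$$m_t(\theta+\sqrt t\,z)\ge e^{\phi(\theta)}P(z)\Big\{1+\sqrt t\,g'\big(z+A\nabla\log P(z)\big)-Ct(1+|z|^2)\Big\}.$$

The vector $E\nabla\log P(Z)$ equals $c_a(e_{j+1}-e_j)$, where $c_a>0$ and the $e_i$ are the coordinate vectors. Using (2.6) as before,

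$$F_a(\theta,t)\ge\phi(\theta)-1+c_a\sqrt t\,(a_{j+1}g_{j+1}-a_jg_j)-Ct .$$

Comparison with (2.11) proves (2.10).

*Step 5 : The function $w$ is superharmonic on $\mathbb R^k$.* Take a small ball centred at a point whose only tie is at $j$. Let $h$ be continuous on the ball, harmonic inside, symmetric in coordinates $j$ and $j+1$, and at most $w$ on the sphere. By (2.9) and (2.10) with $a=(1,\dots,1)$, the function $h+\varepsilon(\mu_j+\mu_j^2)$ cannot touch $w$ in the open ball. Letting $\varepsilon\downarrow0$ gives $w\ge h$. Approximating $w$ on the sphere from below by symmetric continuous functions yields the mean value inequality at the centre.

Thus $w$ is superharmonic off a finite union of subspaces of codimension two, which is a closed polar set. A non-negative superharmonic function extends superharmonically across a closed polar set. Also, every superharmonic function equals its essential lower limit at each point. For both facts see [1]. The extension is therefore $w$ itself.

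*Step 6 : Points with any number of ties.* Suppose that $\psi$ touches $w$ at $\theta$, and that at $\theta$

$$\max\{5\partial_{j+1}\psi-\partial_j\psi,\ \ \partial_{j+1}\psi-5\partial_j\psi\}>0\qquad\text{for every tie }j. \tag{2.12}$$

We claim that (2.9) still holds. A single vector $a$ need not realize the ratios required at all the ties. We therefore move the touching point away from multiple ties, by a device similar in spirit to that of Reiman and Williams [17].

Assume that $L_a\psi(\theta)>0$ for some $a$, and let $J$ be the set of ties. By Steps 3 and 4, $|J|\ge2$. Subtracting $|\cdot-\theta|^4$ from $\psi$ makes the minimum strict. For $j\in J$ choose

$$v_j=\alpha_je_{j+1}-(6-\alpha_j)e_j,\qquad\alpha_j\in\{1,5\},$$

with $v_j'\nabla\psi(\theta)>0$. Take a ball $B$ about $\theta$ so small that $\theta$ is the only minimizer on $B\cap\Omega$. We also require that, throughout $B$, $L_a\psi>0$, $v_j'\nabla\psi>0$ for $j\in J$, and $\mu_j>0$ for $j\notin J$.

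There are numbers $c_j>0$ for $j\in J$, with $c_j=0$ otherwise, such that

$$6c_j-\alpha_jc_{j+1}-(6-\alpha_j)c_{j-1}=1,\qquad j\in J.$$

Indeed, $6c_j$ is the mean exit time from $J$ of the nearest neighbour walk which starts at $j$ and moves from $i$ to $i+1$ with probability $\alpha_i/6$. For $I\subset J$ with $|I|\ge2$, put

$$|\mu_I|=\Big(\sum_{i\in I}\mu_i^2\Big)^{1/2},\qquad N_I=\sum_{i\in I}c_i\mu_i+\tfrac1{16}|\mu_I| .$$

At points of $\Omega$ where $|\mu_I|>0$, the function $N_I$ is comparable to $|\mu_I|$ and has bounded gradient. Moreover,

$$v_j'\nabla N_I\ge1-\tfrac{\sqrt{62}}{16}>\tfrac12\quad(j\in I),\qquad L_aN_I\ge c/|\mu_I| .$$

The second inequality holds because $|\mu_I|$ is the Euclidean norm of a linear map of rank at least two. Hence there is $\beta\in(0,1)$ such that, for all these $I$,

$$L_aN_I^\beta=\beta N_I^{\beta-2}\{N_IL_aN_I-(1-\beta)|\nabla N_I|_a^2\}\ge0 .$$

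Let $\chi=\sum_IK^{|I|}N_I^\beta$, where $K$ is large. Consider a point of $\Omega$ whose only tie is at $j\in J$. A set $I$ containing $j$ contributes at least $cK^{|I|}|\mu_I|^{\beta-1}$ to $v_j'\nabla\chi$. Any other $I$ contributes at least $-CK^{|I|}|\mu_I|^{\beta-1}$. For such an $I$ we have $|\mu_I|=|\mu_{I\cup\{j\}}|$, so its term is outweighed by that of $I\cup\{j\}$ when $K\ge C/c$. Thus $v_j'\nabla\chi\ge0$ at the point considered.

For small $\varepsilon>0$, the function $w-\psi-\varepsilon\chi$ attains its minimum over $B\cap\Omega$ at a point $\xi$ in the interior of $B$. By (2.9) and (2.10), the set $I$ of ties of $\xi$ has at least two elements. Each term of $\chi$ is either smooth near $\xi$, or non-negative on $\Omega$ and zero at $\xi$. Using also the symmetry of $w$, we get

$$w(\zeta)\ge w(\xi)-C|\zeta-\xi|+c\,|\mu_I(\zeta)|^\beta1_\Omega(\zeta)$$

for all $\zeta\in\mathbb R^k$ near $\xi$. The average of $w$ over $B(\xi,r)$ is then at least $w(\xi)-Cr+cr^\beta$. This exceeds $w(\xi)$ for small $r$, contrary to Step 5. The claim follows.

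*Step 7 : A barrier.* With $\theta_i^\pm$ denoting positive and negative parts, define

$$S=\sum_{i=1}^k5^{\,i-k}(\theta_i^+)^2,\qquad T=\sum_{i=1}^k5^{\,1-i}(\theta_i^-)^2,\qquad V=S^2+4ST+T^2. \tag{2.13}$$

The function $V$ is continuously differentiable, homogeneous of degree four, and positive away from the origin. At a tie,

$$\partial_{j+1}V=5\,\partial_jV\ \text{ if }\theta_j=\theta_{j+1}\ge0,\qquad\partial_jV=5\,\partial_{j+1}V\ \text{ if }\theta_j=\theta_{j+1}\le0. \tag{2.14}$$

Fix $\theta\in\Omega\setminus\{0\}$. Let $\tilde V$ be the polynomial obtained on replacing $S$ and $T$ by

$$\tilde S(\xi)=\sum_{i:\,\theta_i\ge0}5^{\,i-k}\xi_i^2,\qquad\tilde T(\xi)=\sum_{i:\,\theta_i\le0}5^{\,1-i}\xi_i^2 .$$

Then $\tilde V\ge V$ near $\theta$, and the two have the same value and gradient at $\theta$. We show that

$$L_a\log\tilde V(\theta)<0\qquad\text{for some }a\in[1,5]^k. \tag{2.15}$$

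By homogeneity and the symmetry $\theta\mapsto(-\theta_k,\dots,-\theta_1)$, we may assume that $S(\theta)=1$ and $T(\theta)=y\le1$. Then $\theta_k>0$, and the ordering gives

$$\theta_k^2\ge\tfrac45,\qquad(\theta_1^-)^2\ge\tfrac45\,y .$$

The gradients of $\tilde S$ and $\tilde T$ at $\theta$ have disjoint supports. So, at $\theta$,

$$\begin{aligned}V^2L_a\log\tilde V={}&(2+12y+18y^2+4y^3)\,L_a\tilde S+(4+18y+12y^2+2y^3)\,L_a\tilde T\\&-(2+8y+14y^2)\,|\nabla\tilde S|_a^2-(14+8y+2y^2)\,|\nabla\tilde T|_a^2 .\end{aligned} \tag{2.16}$$

If $y\le3/4$, take $a=(1,\dots,1,5)$. Then

$$L_a\tilde S\le10.5,\qquad L_a\tilde T\le2.5,\qquad|\nabla\tilde S|_a^2\ge16,\qquad|\nabla\tilde T|_a^2\ge3.2\,y .$$

Thus (2.16) is at most $-1-1.8y-30.6y^2+40.6y^3$, which is negative because $40.6y<30.6$.

If $3/4<y\le1$, then $\theta_1<0$, and we take $a=(5,1,\dots,1,5)$. The bounds for $\tilde S$ are unchanged, while $L_a\tilde T\le10.5$ and $|\nabla\tilde T|_a^2\ge16y$. Now (2.16) is at most $(1+y)(31-68y+31y^2)$. The quadratic factor is convex and negative at both $3/4$ and $1$. This proves (2.15).

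*Step 8 : Conclusion.* Let $0<b<w(0)$. By lower semicontinuity, $w\ge b$ on $\{V\le r\}$ for some $r>0$. For $r'>r$ put

$$\psi_0=b\,\frac{\log(r'/V)}{\log(r'/r)} .$$

Then $w\ge\psi_0$ where $V=r$ or $V=r'$. Suppose that $w<\psi_0$ somewhere on the compact set $\Omega\cap\{r\le V\le r'\}$. For small $\eta>0$, the minimum of $w-\psi_0-\eta\sum6^i\theta_i$ on this set is then attained at a point where $r<V<r'$.

At that point replace $V$ by $\tilde V$ in $\psi_0+\eta\sum6^i\theta_i$. The resulting smooth function touches $w$. It satisfies (2.12) by (2.14), and it violates (2.9) by (2.15). This contradicts Step 6.

Hence $w\ge\psi_0$ on the set. Letting $r'\to\infty$ and then $b\uparrow w(0)$ gives $w\ge w(0)$ everywhere. A superharmonic function on $\mathbb R^k$ which attains its minimum is constant. By (2.8), $q$ is constant a.e. $\qquad\blacksquare$

We next show that some variation in the ratios is needed. For $k\ge3$, let $\rho_k>1$ be the root of

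$$\rho^{-1}+\rho^{-2}+\dots+\rho^{-(k-1)}=\rho . \tag{2.17}$$

Thus $\rho_3=1.32\ldots$, $\rho_4=1.46\ldots$, $\rho_5=1.53\ldots$, and $\rho_k\uparrow(1+\sqrt5)/2$. Given $1\le\rho<\rho_k$, choose $\lambda>\rho$ and $\gamma>0$ with

$$\lambda^{-1}+\dots+\lambda^{-(k-1)}>(1+\gamma)\rho . \tag{2.18}$$

Let $b_i(t)=\lambda^{i-k}$ for $t\ge0$ and $b_i(t)=\lambda^{1-i}$ for $t<0$. With $Y$ standard normal, define

$$h_i(t)=E\{b_i(t+Y)\,(t+Y)^2\},\qquad W(\theta)=\sum_{i=1}^kh_i(\theta_i). \tag{2.19}$$

**Theorem 2.2 :** *Let $k\ge3$ and $1\le\rho<\rho_k$, and choose $\lambda,\gamma$ as above. There is $\varepsilon_0>0$ such that, for every $\tau>0$ and $0<\varepsilon\le\varepsilon_0/\sqrt\tau$, the prior with density $\pi(\theta)=W(\varepsilon\theta)^{-\gamma}$ on $\Omega$ satisfies*

$$R(\theta,\delta_\pi)<R(\theta,\delta_p)\le k\qquad\text{for all }\theta\in\Omega\text{ and all }\Sigma\in\mathcal S(\rho,\tau).$$

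*Proof.* Divide the observations by $\min_i\sigma_i$. It then suffices to treat $\Sigma=A$ with $a\in[1,\rho]^k$, and all sufficiently small $\varepsilon$. Constants below do not depend on $a$, $\varepsilon$ or $\theta\in\Omega$.

*Step 1 : Properties of the prior.* The function $W$ is comparable to $1+|\theta|^2$, and its second and third derivatives are bounded. Put $B_i=Eb_i(\theta_i+Y)\le1$. Then $h_i''(\theta_i)=2B_i$, and the Cauchy–Schwarz inequality gives $h_i'(\theta_i)^2\le4B_ih_i(\theta_i)$. Since the numbers $\theta_i+Y$ are ordered,

$$\sum_iB_i\ge1+\lambda^{-1}+\dots+\lambda^{-(k-1)} .$$

For $\phi=-\gamma\log W$, it follows from (2.18) that

$$2L_a\phi+|\nabla\phi|_a^2\le\frac{4\gamma}W\Big\{(2+\gamma)\max_ia_iB_i-\sum_ia_iB_i\Big\}\le-\frac cW .$$

Because $\lambda>\rho$, we have $\{a_{j+1}b_{j+1}(t)-a_jb_j(t)\}\,t\ge c|t|$. Hence $a_{j+1}h_{j+1}'(t)-a_jh_j'(t)\ge c$ for all $t$. As $h_{j+1}'$ is increasing, this implies

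$$a_{j+1}h_{j+1}'(\theta_{j+1})-a_jh_j'(\theta_j)\ge c\qquad\text{on }\Omega .$$

Now fix $\theta$ and write

$$g=\nabla\log\pi(\theta),\qquad G=\nabla^2\log\pi(\theta),\qquad v=-Ag,\qquad s^2=\varepsilon^2/W(\varepsilon\theta).$$

Then $s\le C\varepsilon$, $|g|\le Cs$ and $\|G\|\le Cs^2$. The preceding inequalities become

$$2\operatorname{tr}AG+g'Ag\le-cs^2,\qquad v_{j+1}-v_j\ge cs^2/\varepsilon . \tag{2.20}$$

The ratio $W(\varepsilon(\theta+y))/W(\varepsilon\theta)$ and its reciprocal are at most $C(1+|y|^2)$. Therefore, with $M=G+gg'$,

$$\frac{\pi(\theta+y)}{\pi(\theta)}=1+g'y+\tfrac12y'My+O\big(\varepsilon s^2(1+|y|)^C\big). \tag{2.21}$$

*Step 2 : Expansion of the risk.* Given $X=\theta+z$, the posterior of $y=\xi-\theta$ under the uniform prior is $N_k(z,A)$ conditioned on $\Omega-\theta$. This set contains $\Omega$, so it has probability at least $ce^{-C|z|^2}$. By Jensen's inequality, every posterior moment of $y$ is bounded by a polynomial in $|z|$, uniformly in $\theta$. The same is then true of the reciprocal of the posterior mean of (2.21).

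Let $\bar y=\delta_p-\theta$ and $\Gamma$ be the mean and covariance matrix of this posterior. Reweighting it by (2.21) gives

$$\delta_\pi-\delta_p=\Gamma g+\tfrac12\operatorname{Cov}(y,y'My)-(g'\bar y)\,\Gamma g+O\big(\varepsilon s^2(1+|z|)^C\big).$$

Consequently

$$R(\theta,\delta_\pi)-R(\theta,\delta_p)=I_1+I_2+O(\varepsilon s^2), \tag{2.22}$$

where

$$I_1=2E[\bar y'A^{-1}\Gamma g],\qquad I_2=E\big[\bar y'A^{-1}\{\operatorname{Cov}(y,y'My)-2(g'\bar y)\Gamma g\}+g'\Gamma A^{-1}\Gamma g\big].$$

The quantity $I_2$ is linear in the entries of $G$ and $gg'$, with bounded coefficients which depend only on $a$ and the $\mu_j$. So $|I_2|\le Cs^2$.

As $\min_j\mu_j\to\infty$, these coefficients converge, uniformly in $a$, to those for the unconditioned law $N_k(z,A)$. For that law $\bar y=z$, $\Gamma=A$ and $\operatorname{Cov}(y,y'My)=2AMz$, which give the value $2\operatorname{tr}AG+g'Ag$. By (2.20) there is a constant $d$ such that

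$$I_2\le-cs^2\qquad\text{whenever }\min_j\mu_j>d . \tag{2.23}$$

*Step 3 : The first order term.* As in [13], write $\int_\Omega p_A(x-\xi)\,d\xi=D^*(u)$, where $u_j=x_{j+1}-x_j$. Let $\ell_j$ and $\ell_{ij}$ be the first and second partial derivatives of $\log D^*$, and let $U_j=X_{j+1}-X_j$. Formula (2.17) of [13] states that

$$R(\theta,\delta_p)=k-\sum_{j=1}^{k-1}\mu_j\,E\ell_j(U). \tag{2.24}$$

We need the inequalities

$$\ell_{ij}\le0,\qquad\ell_j(u)\ge\frac d{du_j}\log\Phi\Big(\frac{u_j}{\sqrt{a_j+a_{j+1}}}\Big)>0 . \tag{2.25}$$

Here $D^*(u)$ is the probability that $Z_l\le Z_{l+1}+u_l$ for all $l$. Marginals of log-concave functions are log-concave [16], so $\ell_{jj}\le0$.

For $i<j$, integrate out $Z_1,\dots,Z_i$ and $Z_{j+1},\dots,Z_k$. This leaves

$$D^*(u)=E\Big[H_1(Z_{i+1}+u_i)\prod_{i<l<j}1\{Z_l\le Z_{l+1}+u_l\}\ H_2(Z_j-u_j)\Big],$$

where $H_1$ and $H_2$ are log-concave functions not depending on $u_i$ or $u_j$. A log-concave function of the difference of two variables is totally positive of order two, and composition of kernels preserves this property [9]. Thus $D^*$ is totally positive of order two in $(-u_i,u_j)$, which means $\ell_{ij}\le0$. The second inequality in (2.25) follows on sending all $u_i$ with $i\ne j$ to infinity.

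By (2.20), $v\in\Omega$. The Jacobian of $\delta_p$ is $\Gamma A^{-1}$. Differentiating the definition of $R(\theta,\delta_p)$ in the direction $v$, with $X=\theta+Z$, we get

$$\partial_vR(\theta,\delta_p)=2E[\bar y'A^{-1}(\Gamma A^{-1}v-v)]=-I_1-2\sum_j(v_{j+1}-v_j)\,E\ell_j(U).$$

Comparing this with the derivative of (2.24), and then using (2.20) and (2.25), gives

$$I_1=\sum_j(v_{j+1}-v_j)\,E\Big\{-\ell_j(U)+\sum_i\mu_i\ell_{ij}(U)\Big\}\le-\frac{cs^2}\varepsilon\sum_jE\ell_j(U). \tag{2.26}$$

In particular, $I_1\le0$ everywhere on $\Omega$.

If all $\mu_j>d$, then (2.22) is at most $(-c+C\varepsilon)s^2$ by (2.23). If some $\mu_j\le d$, then $E\ell_j(U)\ge c$ by (2.25), and (2.22) is at most $(-c/\varepsilon+C)s^2$. Both bounds are negative for small $\varepsilon$. Finally, $R(\theta,\delta_p)\le k$ by (2.24). $\qquad\blacksquare$

*Remark 1 :* Let $\rho_k^*$ be the supremum of those $\rho$ for which some non-uniform prior on $\Omega$ gives a minimax estimator throughout $\mathcal S(\rho,1)$. The two theorems give

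$$\rho_k\le\rho_k^*\le5\qquad\text{for all }k\ge3 .$$

The same bounds hold if minimaxity is replaced by improvement on $\delta_p$. Theorem 2.1, as a statement for all $k$, is false with any number below $(1+\sqrt5)/2$ in place of 5. Also, for $k\ge3$, no single prior on $\Omega$ gives an estimator which is both minimax and admissible throughout $\mathcal S(5,\tau)$. Such a prior would be uniform, and $\delta_p$ is inadmissible for equal variances.

*Remark 2 :* The boundedness of $\rho_k^*$ is due to the order restriction. On $\mathbb R^k$, the density $\pi(\theta)=(1+|\theta|^2)^{-\gamma}$, $\gamma>0$, satisfies $L_a\pi<0$ whenever $\sum_ia_i\ge2(1+\gamma)\max_ia_i$. Its marginal satisfies the same inequality, so the Bayes estimator has risk below $k$ by Stein's formula in (2.4). For any $\rho<k-1$, one small $\gamma$ works for all variances with ratios at most $\rho$.

*Remark 3 :* The proof of Theorem 2.1 uses minimaxity only along six rays of variance vectors, whatever $k$ is. Their directions are $(1,\dots,1)$, $(1,5,1,5,\dots)$, $(5,1,5,1,\dots)$, $(1,\dots,1,5)$, $(5,1,\dots,1)$ and $(5,1,\dots,1,5)$. It does use arbitrarily small variances, and makes no assertion about classes of variances bounded away from zero.

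## 3. *Applications*

The results apply when a prior must be fixed before the precisions of the observations are known.

*Example 1 :* A protocol specifies a prior for the mean responses at $k$ increasing doses. The error variances will be known at the time of analysis. Beforehand, one knows only an upper bound for them and that they differ by a factor of at most five. If the posterior mean must be minimax in every such case, Theorem 2.1 leaves only the uniform prior. This excludes every proper prior, every other shrinkage prior, and every prior giving positive mass to equality of adjacent doses. For ten unordered treatments under the same conditions, Remark 2 supplies a shrinkage prior which always improves on the uniform one.

*Example 2 :* The mean wear of a component is measured at five successive inspections. The error variances have a known upper bound and differ by a factor of at most $3/2$. Condition (2.18) holds with $\lambda=1.52$ and $\gamma=0.04$. For small $\varepsilon$, the prior of Theorem 2.2 can be fixed in advance and has strictly smaller risk than the Pitman estimator at every ordered mean vector. We do not claim that the gain is large.
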